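\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\rank}{\operatorname{rank}}
\let\hat\widehat

\title{Minimax Rates for Betti Numbers\\ Depend on the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known minimax rates for inferring the topology of a $d$-dimensional manifold in $\R^D$ from a noiseless sample have exponents that do not involve $D$. We show that this changes when the sample is too small to cover the manifold and the goal is to approximate its Betti numbers. Let the reach be at least $\tau$ and put $N=\tau^{-d}$. We find the minimax risk for $\beta_k/N$, up to constant factors, for all $k\le d<D$ with $D\ge3$ and all sample sizes $n\le N$. At $n=N$ it is $1/\log N$ if $k\in\{0,d\}$ or $d=2$, and it is $(\log N)^{-1/D}$ in every other case. For densities bounded above and below, accuracy $\epsilon$ takes $N^{1-\Theta(\epsilon)}$ points in the first case and $N^{1-\Theta(\epsilon^D)}$ in the second. The upper bounds come from simulating adaptive queries to the unobserved support. The exponent $D$ is forced by manifolds that encode a linear circuit built from algebraic geometry codes.
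\end{abstract}

\section{Introduction}

Consider a closed $d$-dimensional manifold $M\subset\R^D$ with bounded volume and reach at least $\tau$. It is a union of $O(N)$ nearly flat patches, where $N=\tau^{-d}$. Recovering its homology exactly takes on the order of $N\log N$ random points \cite{nsw,brssw,brsw}, which is the number needed to hit every patch. One of the conclusions of Balakrishnan, Rinaldo, Sheehy, Singh and Wasserman \cite{brssw} is that the ambient dimension $D$ affects only the constants in this rate.

With fewer points one can still ask roughly how many components, tunnels or voids $M$ has. The Betti numbers $\beta_k(M)=\dim H_k(M;\Z_2)$ range up to order $N$, so we study the risk
\begin{equation}\label{eq:risk}
R_n=\inf_{\hat\beta}\ \sup_{P\in\mathcal P}\ \frac1N\,\E_{P^n}\bigl|\hat\beta-\beta_k(M)\bigr|
\end{equation}
and the sample complexity $n(\epsilon)=\min\{n:R_n\le\epsilon\}$. Our question is whether these rates are still free of the ambient dimension.

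The answer, shown in Table~\ref{tab}, depends on $k$ and $d$. The exponents are free of $D$ for the number of components, and for all Betti numbers of surfaces. For the middle Betti numbers in dimension three and higher, the exponent of $\epsilon$ is exactly $D$, whatever the value of $d$. Counting the tunnels of a three-manifold is thus strictly harder in $\R^{D+1}$ than in $\R^D$, for every $D\ge4$. This is so even for a uniform sample without noise.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||ccc}
 & $R_n$ at $n=\lfloor N\rfloor$ & $n(\epsilon)$, density $\ge a$ & $n(\epsilon)$, density in $[a,b]$\\ \hline
$k\in\{0,d\}$ or $d=2$ & $(\log N)^{-1}$ & $\epsilon^{-1}N/\log N$ & $N^{1-\Theta(\epsilon)}$\\
$d\ge3$ and $0<k<d$ & $(\log N)^{-1/D}$ & $\epsilon^{-D}N/\log N$ & $N^{1-\Theta(\epsilon^D)}$
\end{tabular}
\caption{Rates for $D\ge3$, with $\epsilon$ small and $\tau$ small in terms of $\epsilon$. Each entry is both an upper and a lower bound.}
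\label{tab}
\end{table}

\subsection{Related Work}

Niyogi, Smale and Weinberger \cite{nsw} gave the upper bound for exact recovery. Lower bounds appear in \cite{brssw} and are sharpened in \cite{brsw}. The rates for estimating the manifold itself \cite{al} and its persistence diagram \cite{cglm} also have exponents free of $D$. These results concern samples that are dense in $M$. We know of no earlier noiseless problem of homology inference whose minimax exponent depends on $D$.

The analogue of \eqref{eq:risk} for $d=0$ is estimation of the support size of a discrete distribution. There the sample complexity is of order $\log^2(1/\epsilon)N/\log N$, by work of Valiant and Valiant \cite{vv} and Wu and Yang \cite{wy}. Replacing atoms by small spheres turns this into a lower bound for $\beta_0$, but its dependence on $\epsilon$ is far from the truth for manifolds. Klusowski and Wu \cite{kw} count the components of a graph from a random induced subgraph. They find sharp rates for chordal graphs. For graphs with long cycles they prove a lower bound by comparing one cycle with two, and our construction for $\beta_0$ is a variant of theirs.

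When the object can be explored adaptively, the number of components \cite{crt} and the real Betti numbers \cite{elek} of a bounded degree complex can be approximated from boundedly many queries. We use the search procedure of \cite{crt} and the familiar near additivity of Betti numbers over boxes (see \cite{ysa}). Query algorithms are converted to sample based ones, in a different model, in \cite{flv,dgl}.

Several other ideas are borrowed. Ranks of matrices are realized as Betti numbers in \cite{ep}, and codes are realized as manifolds in \cite{fh}. That locality in $\R^D$ limits codes in a way that depends on $D$ is the theme of \cite{bpt}. Codes whose coordinatewise squares have large distance are used in secret sharing \cite{cc,ran}, and the matrix we form from them is the syndrome matrix of algebraic decoding. Lemma~\ref{lem:wire} combines moment matching \cite{wy}, interpolation at squares \cite{spalek}, and an error correction in the spirit of \cite{sher1}. Lemma~\ref{lem:sim} avoids a union bound over queries, as robust polynomials do \cite{sher2}, though by a different method. Laguerre and Bessel functions are used for unseen species in \cite{osw}.

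\emph{Outline.} Section~\ref{sec:model} fixes the model and Section~\ref{sec:hom} reduces homology to a lattice. Section~\ref{sec:tech} presents the two general tools, and Section~\ref{sec:rates} states the rates. Complete proofs are in the Appendix.

\section{Statistical Model}\label{sec:model}

\textbf{Manifolds and densities.} Fix $1\le d<D$ and $0<a<b\le\infty$. The class $\mathcal P$ consists of the distributions that have a density with values in $[a,b]$ on a smooth closed $d$-manifold $M\subset[0,1]^D$ of reach at least $\tau$. The reach is called the condition number in \cite{brssw}. The manifold may be disconnected, and necessarily $\vol(M)\le1/a$. We observe $n$ independent points from some $P\in\mathcal P$. The case $b=\infty$ is the noiseless model of \cite{brssw}.

\medskip\noindent
\textbf{Notation.} Constants $c,C,c_1,\dots$, and those implied by $\asymp$, $O$ and $\Theta$, are positive and depend only on $d,D,a,b$. We assume throughout that $\tau$ is below such a constant and that $1\le n\le N$. We write $[L]=\{1,\dots,L\}$, and $\|\cdot\|$ for the total mass of the absolute value of a signed measure. The rates are expressed through
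\begin{equation}\label{eq:T}
\lambda=\frac nN,\qquad
\kappa=\begin{cases}1/\lambda,& b=\infty,\\ \log(e/\lambda),& b<\infty,\end{cases}
\qquad T=1+\frac{\log N}{\kappa}.
\end{equation}
It will turn out that the sample is worth about $T$ adaptive queries to the support near a typical point.

\section{Homology}\label{sec:hom}

Homology has coefficients in $\Z_2$, as in \cite{brssw}. Poincar\'e duality then gives $\beta_k(M)=\beta_{d-k}(M)$, and for surfaces $\beta_1=2\beta_0-\chi$, where $\chi$ is the Euler characteristic. See \cite{hatcher} for these and the other standard facts we use.

\begin{lemma}[{\cite[Proposition 7.1 and Lemma 5.3]{nsw}}]\label{lem:nsw}
Let $M$ have reach at least $\tau$. If a finite set is within Hausdorff distance $\tau/20$ of $M$, then the union of the balls of radius $21\tau/40$ about its points is homotopy equivalent to $M$. A ball of radius $r\le\tau$ centered on $M$ contains volume at least $cr^d$ of $M$.
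\end{lemma}

Divide $\R^D$ into cubical \emph{cells} of diameter $\tau/100$, indexed by $\Z^D$. For $S\subset\Z^D$ let $\K(S)$ be the nerve of the balls of radius $21\tau/40$ about the centers of the cells in $S$. It is an induced subcomplex of $\K(\Z^D)$, which has bounded degree. Hence deleting a vertex changes each Betti number by at most $C$.

\begin{lemma}\label{lem:cells}
Let $p_i=\frac n2P(\text{cell }i)$. At most $CN$ cells meet $M$, and if $b<\infty$ then $p_i\le C\lambda$ for all $i$. There is a constant $c_0\le1$ such that $\K(S)$ is homotopy equivalent to $M$ whenever
\[
\{i:p_i\ge c_0\lambda\}\subset S\subset\{i:p_i>0\}.
\]
In particular $\beta_k(M)\le CN$.
\end{lemma}

A \emph{decision tree} of depth $Q$ computes a number $f(S)$ by asking at most $Q$ adaptively chosen questions of the form ``is $i\in S$?''.

\begin{lemma}[Local rules]\label{lem:local}
Let $F$ be a Betti number or $\chi$, and let $L\ge1$ be an integer. There are decision trees $f_i$, $i\in\Z^D$, with $|f_i|\le C$ and $f_i(\emptyset)=0$, such that $f_i$ asks only about sites within distance $CL$ of $i$ and
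\[
\Bigl|\sum_if_i(S)-F(\K(S))\Bigr|\le \frac{C|S|}{L}\qquad\text{for all finite }S.
\]
Their depth is at most $CL^D$. For $F=\beta_0$ and $F=\chi$ it is at most $CL$.
\end{lemma}

\section{Techniques}\label{sec:tech}

\subsection{Techniques for lower bounds}

We compare two random manifolds, each made of many independent blocks. It is convenient to build the blocks at unit scale. Fix a finite collection of subsets of the unit cube, called \emph{tiles}. A smooth closed $d$-manifold is \emph{tiled} if it meets each cube of the integer lattice in a translate of a tile (possibly empty), and meets the faces of the cubes in a set of volume zero.

\begin{definition}\label{def:hard}
We say that $\beta_k$ has \emph{hard blocks of exponent $\gamma\ge1$} if the following holds for one finite collection of tiles and some $\alpha>0$. For each $L=6\cdot8^j$, $j\ge1$, there are an integer $m\asymp L^{\gamma-1}$ and tiled manifolds $M_x\subset[0,CL]^D$, $x\in\{0,1\}^{m\times L}$, each meeting at most $CmL$ cubes, such that:
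\begin{enumerate}
\item Each bit $x_{w,t}$ has its own cube, called a \emph{switch}. The tile there has positive volume and depends only on that bit. No other tile depends on $x$.
\item $\beta_k(M_x)$ depends only on the parities $y_w=\sum_tx_{w,t}\bmod2$, $w\in[m]$.
\item There are two laws $\nu_0,\nu_1$ for $y$ that agree on every set of fewer than $\alpha m$ coordinates. The Betti number is constant on the support of each, and the two values differ by at least $cm$.
\end{enumerate}
\end{definition}

The $L$ switches with the same index $w$ form a \emph{wire}. To distinguish $\nu_0$ from $\nu_1$ one has to read a fixed fraction of the wires in full, which means order $L^\gamma$ switches. The two Betti numbers differ by at least $c/L$ per tile.

\begin{lemma}[Reduction]\label{lem:red}
If $\beta_k$ has hard blocks of exponent $\gamma$, then $R_n\ge cT^{-1/\gamma}$. When $b<\infty$ this holds even if $\mathcal P$ is restricted to uniform distributions.
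\end{lemma}

\subsection{Techniques for upper bounds}

We cannot run the trees of Lemma~\ref{lem:local} on the sample, because a cell that meets $M$ will often contain no data. We can, however, estimate their outputs with small bias.

\begin{lemma}[Simulation]\label{lem:sim}
Let $0<\mu\le1$. There is a function $\theta:[0,\infty)\to[0,1]$, with $\theta(0)=0$ and $\theta=1$ on $[\mu,\infty)$, that has the following property. Given $p_i\ge0$, let $X_i\sim\mathrm{Poisson}(p_i)$ be independent, and let $\mathbf S$ contain each $i$ independently with probability $\theta(p_i)$. For every decision tree $f$ of depth at most $Q$ with $|f|\le1$, there is a function $\hat f$ of the counts at the sites occurring in $f$ such that $|\hat f|\le e^{CQ/\mu}$ and
\begin{equation}\label{eq:bias}
\bigl|\E\hat f(X)-\E f(\mathbf S)\bigr|\le CQ^{-D-1}\qquad\text{for all }(p_i).
\end{equation}
If \eqref{eq:bias} is required only when all $p_i\le C'\mu$, one can have $|\hat f|\le(e/\mu)^{CQ}$, with $C$ depending also on $C'$.
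\end{lemma}

With $\mu=c_0\lambda$, the relevant bound is $|\hat f|\le e^{C\kappa Q}$ for both finite and infinite $b$. Averaging over the manifold absorbs fluctuations as large as a small power of $N$, so we can afford $Q\asymp T$. The estimator is as follows.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm} \textsf{SIMULATE}

IN: the sample, and trees $(f_i)$ from Lemma~\ref{lem:local}.
\begin{enumerate}
\item Draw $n'\sim\mathrm{Poisson}(n/2)$. If $n'>n$, return $0$.
\item Let $X_i$ be the number of the first $n'$ points that fall in cell $i$.
\item Form $\hat f_i$ by Lemma~\ref{lem:sim} with $\mu=c_0\lambda$, after rescaling $f_i$ by a constant and undoing the scaling.
\end{enumerate}
OUT: $\sum_i\bigl(\hat f_i(X)-\hat f_i(0)\bigr)$, clipped to $[0,CN]$.
\end{minipage}}
\end{center}

\section{Minimax Rates}\label{sec:rates}

Both theorems hold for every $a<b\le\infty$, all small $\tau$ and all $1\le n\le N$, with $T$ given by \eqref{eq:T}. The statements about $n(\epsilon)$ follow by solving for $n$. They hold for $\epsilon$ below a constant and $\tau\le\tau_0(\epsilon)$, with implied constants that do not depend on $\epsilon$.

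\subsection{Components and Surfaces}

\begin{theorem}\label{thm:easy}
Let $D\ge3$, and suppose that $k\in\{0,d\}$ or $(d,k)=(2,1)$. Then $R_n\asymp T^{-1}$. Hence $n(\epsilon)\asymp\epsilon^{-1}N/\log N$ if $b=\infty$, and $n(\epsilon)=N^{1-\Theta(\epsilon)}$ if $b<\infty$.
\end{theorem}

\subsubsection*{Lower Bound: Proof Sketch}
Two strands run around a ring, and each switch decides whether they trade places. The parity of the switches determines whether there are two components or one. This is a hard block with a single wire (Appendix~\ref{app:ring}).

\subsubsection*{Upper Bound: Proof Sketch}
These Betti numbers are linear combinations of $\beta_0$ and $\chi$. Trees of depth $O(L)$ approximate them within $O(N/L)$, and we take $L\asymp T$ (Appendix~\ref{app:upper}).

\subsection{Middle Betti Numbers}

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $0<k<d$. Then $R_n\asymp T^{-1/D}$. Hence $n(\epsilon)\asymp\epsilon^{-D}N/\log N$ if $b=\infty$, and $n(\epsilon)=N^{1-\Theta(\epsilon^D)}$ if $b<\infty$.
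\end{theorem}

\subsubsection*{Lower Bound: Proof Sketch}
We need a block that fills a box of side $L$, and a single hidden fact about it that changes $\beta_k$ by order $L^{D-1}$ yet cannot be learned from $cL^D$ tiles. Independent rings will not do, since each can be read alone. We first pass to linear algebra.

Call a family of binary matrices $H_x$, indexed by bit strings $x$, \emph{local} if its rows and columns can be assigned to sites of $\Z^D$, at most $C$ to a site, so that two conditions hold. First, a nonzero entry always joins equal or adjacent sites. Second, each bit has its own site and affects only entries whose row and column are both at that site.

\begin{lemma}[Realization]\label{lem:real}
Let $d\ge3$ and $0<k<d$. There is a finite collection of tiles such that every local family $H_x$ has tiled manifolds $M_x$ with
\[
\beta_k(M_x)=\mathrm{const}-\iota\,\rank H_x ,
\]
where $\iota\in\{1,2\}$ and the constant do not depend on $x$. The manifolds lie in the cubes of the sites used by the family and satisfy condition~1 of Definition~\ref{def:hard}.
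\end{lemma}

We then design a local family whose rank records the rank of $\mathbf A\,\mathrm{diag}(y)\,\mathbf A^{\top}$, where the rows of $\mathbf A$ span a code of length $L^{D-1}$. This product vanishes when $y$ is orthogonal to all products of two codewords, and it has rank of order $L^{D-1}$ on a suitable coset. For a well chosen code, the subspace and the coset look the same on any small fraction of the coordinates. We take $\mathbf A$ to be a tensor power, so that a $(D-1)$-dimensional array can apply it in $O(L)$ steps. Time is the last coordinate of the box (Appendix~\ref{app:code}).

\subsubsection*{Upper Bound: Proof Sketch}
A tree of depth $L^D$ reads a whole box of side $L$, and adding up over boxes gives $\beta_k$ within $O(N/L)$. We take $L\asymp T^{1/D}$ (Appendix~\ref{app:upper}).

\begin{remark}
Every manifold in the lower bound is diffeomorphic to a hypersurface in $\R^{d+1}$. The extra ambient dimensions are used only to lay it out with small volume and large reach.
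\end{remark}

\begin{remark}
Both lower bounds persist under the clutter and additive noise of \cite{brssw}, because a sample from either model can be generated from a noiseless one.
\end{remark}

\section{Conclusion}

A sample that covers a manifold hides the ambient dimension, and a sparser sample reveals it. For the middle Betti numbers in dimension at least three, it is optimal to cut the ambient space into boxes. In the remaining cases one gains by searching along the manifold.

Three cases are not settled here. For plane curves the upper bound of Theorem~\ref{thm:easy} holds, but our lower bound needs a third dimension to exchange the strands. We have not treated $N\ll n\ll N\log N$. Finally, the lower bound of Theorem~\ref{thm:main} uses a finite coefficient field, and we do not know the exponent for rational Betti numbers.

\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:hom}}

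\begin{proof}[Proof of Lemma~\ref{lem:cells}]
By the volume bound of Lemma~\ref{lem:nsw} and $\vol(M)\le1/a$, a maximal $\tau$-separated subset of $M$ has at most $CN$ points. So at most $CN$ cells meet $M$.

Let $Y$ be the part of $M$ in one cell. The normal tube of radius $\tau/2$ over $Y$ is embedded, and the Jacobian of the normal exponential map on it is at least $2^{-d}$. The tube therefore has volume at least $c\tau^{D-d}\vol(Y)$. It lies in a ball of radius $\tau$, so $\vol(Y)\le C\tau^d$. This gives $p_i\le C\lambda$ when $b<\infty$.

A ball of radius $\tau/100$ centered on $M$ has probability at least $c\tau^d$ and meets boundedly many cells. One of these has $p_i\ge c_0\lambda$. Conversely, a cell with $p_i>0$ meets $M$. The centers of the cells of $S$ are thus within Hausdorff distance $\tau/50$ of $M$. Lemma~\ref{lem:nsw} and the nerve theorem finish the proof.
\end{proof}

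\begin{proof}[Proof of Lemma~\ref{lem:local}]
For $F=\beta_k$ put
\[
f_i(S)=L^{-D}\beta_k\bigl(\K(S\cap(i+[L]^D))\bigr).
\]
Then $\sum_if_i(S)$ is the average, over the $L^D$ lattice partitions of $\Z^D$ into boxes of side $L$, of $\beta_k$ of the disjoint union of the complexes $\K(S\cap\text{box})$. This union and $\K(S)$ become equal once we delete every vertex that has a neighbor in another box. A given vertex is deleted for a fraction at most $C/L$ of the partitions, which gives the error bound.

For $F=\beta_0$ put $f_i(S)=1/s$ if $i\in S$ and its component has $s\le L$ vertices, and put $f_i(S)=0$ otherwise. Breadth first search computes this with $CL$ questions. The sum misses only the components with more than $L$ vertices, and there are at most $|S|/L$ of them.

For $F=\chi$ put $f_i(S)=\sum_\sigma(-1)^{\dim\sigma}/(\dim\sigma+1)$, summed over the simplices of $\K(S)$ that contain $i$. This has bounded depth and no error.
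\end{proof}

\subsection{From hard blocks to lower bounds}

When $b=\infty$ we may also randomize the mass of each switch, and this hides a parity much better. A switch in state $(x,p)$ emits a Poisson process of intensity $pU_x$, where $U_x$ is the uniform probability on the tile selected by the bit $x$. Different switches emit independently. Let $\mathcal O$ be the linear map that sends a signed measure on states to the resulting signed measure on observations. It respects products and does not increase $\|\cdot\|$.

\begin{lemma}[Hiding a parity]\label{lem:wire}
There is $\mu_0>0$ such that for $0<\mu\le\mu_0$ and $L\ge1$ there are laws $\Pi_0,\Pi_1$ for $(x_t,p_t)_{t\le L}\in(\{0,1\}\times[\mu,\infty))^L$ with
\[
\Pi_y\Bigl(\sum_tx_t\not\equiv y \bmod 2\Bigr)\le2^{-L},\qquad
\E_{\Pi_y}\sum_tp_t\le C\mu L,\qquad
\mathsf{TV}(\mathcal O\Pi_0,\mathcal O\Pi_1)\le e^{-cL/\mu}.
\]
\end{lemma}

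\begin{proof}
\emph{One switch.} Let $Z$ be a large absolute constant, $\mu_0=1/(100Z)$ and $J=\lfloor\mu_0/\mu\rfloor\ge1$. Take the nodes $z_0=1$, $z_{-1}=Z/2$ and $z_j=Zj^2$ for $1\le j\le J$. The Lagrange weights at zero, $\rho_j=\prod_{i\ne j}z_i/(z_i-z_j)$, satisfy $\sum_j\rho_j=1$ and $\sum_j\rho_jz_j^s=0$ for $1\le s\le J$. Uniformly in $J$, we have $\rho_0=1+O(1/Z)$ and $|\rho_{-1}|=O(1/Z)$. For $j\ge1$,
\[
|\rho_j|=\frac1{Zj^2-1}\cdot\frac1{2j^2-1}\cdot\frac{2\,J!^2}{(J-j)!\,(J+j)!}=O\Bigl(\frac1{Zj^4}\Bigr).
\]
Fix $Z$ so that $|\rho_0-1|+\sum_{j\ne0}|\rho_j|\le0.01$. We also have $\sum_j|\rho_j|z_j\le C$.

Let $\rho^x=\sum_j\rho_j\delta_{(x,\mu z_j)}$. The probability of emitting $r$ points is $\sum_{l\ge0}(-1)^lp^{r+l}/(r!\,l!)$, and $\rho^x$ annihilates the terms with $1\le r+l\le J$. On the support of $\rho^x$ we have $p\le\mu ZJ^2\le J/100$. Writing $\emptyset$ for the empty observation, we get
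\[
\|\mathcal O\rho^x-\delta_\emptyset\|\le1.01\sum_{s>J}\frac{(J/50)^s}{s!}\le1.01\sum_{s>J}\Bigl(\frac e{50}\Bigr)^s\le16^{-J}.
\]
Put $\psi=\frac12(\rho^0-\rho^1)$ and $\zeta=\frac12(\delta_{(0,\mu)}-\delta_{(1,\mu)})-\psi$. Both have total mass zero, and
\[
\|\psi\|\le1.01,\qquad\|\mathcal O\psi\|\le16^{-J},\qquad\|\zeta\|\le0.01,\qquad\int p\,d(|\psi|+|\zeta|)\le C\mu .
\]

\emph{A wire.} Let $V_y$ be uniform on the strings of parity $y$, with all $p_t=\mu$. Then $V_0-V_1=2(\psi+\zeta)^{\otimes L}$. Expand this as $\mathcal E+\Psi$, where $\mathcal E$ collects the terms with at least $L/2$ factors $\zeta$. We have
\[
\|\mathcal E\|\le2^{L+1}(0.0101)^{L/2}\le2^{-L},\qquad
\|\mathcal O\Psi\|\le2^{L+1}16^{-JL/2}\le2\cdot2^{-JL}.
\]
Weighting the $t$th factor by $p_t$ in the first estimate gives $\int p_t\,d|\mathcal E|\le C\mu$. The positive and negative parts of $\mathcal E$ have a common mass $\eta\le2^{-L}$. Define
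\[
\Pi_0=\frac{V_0+\mathcal E^-}{1+\eta},\qquad\Pi_1=\frac{V_1+\mathcal E^+}{1+\eta}.
\]
Then $\Pi_0-\Pi_1=\Psi/(1+\eta)$, and the three claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
\emph{Placing the blocks.} By \cite[Theorem 4.18]{fed}, $M$ has reach at least $r$ if and only if $\mathrm{dist}(v-u,T_uM)\le|v-u|^2/(2r)$ for all $u,v\in M$. The inequality is automatic when $|v-u|\ge2r$. For a tiled manifold and $|v-u|<1$, it involves only the tiles in the $3^D$ cubes around $u$. There are finitely many such patterns, and each one that occurs is part of a smooth closed manifold, which has positive reach. So all tiled manifolds have reach at least some $r_0>0$. Lemma~\ref{lem:nsw}, applied to a net, also gives $\beta_k(M_x)\le CmL$.

Choose the least $L=6\cdot8^j$ with $L^\gamma\ge C_1T$, and put $B=\lfloor c_1N/(mL)\rfloor$. Here $C_1$ is large and $c_1$ is small. Note that $L=O(\log N)$. Our manifold $M$ consists of $B$ blocks, scaled by $\tau/r_0$, and a fixed collection of $O(N)$ round $d$-spheres of radius $\tau$. We place them in fixed boxes at mutual distance at least $2\tau$. They fit in $[0,1]^D$ because $N(L\tau)^D\to0$, and $M$ has reach at least $\tau$. A scaled tile has volume at most $C_0/N$, so the blocks have total volume at most $Cc_1$.

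Under hypothesis $h\in\{0,1\}$, each block independently draws $y\sim\nu_h$ and then sets its wires independently given $y$. We observe a Poisson process of intensity $\Lambda$ on $M$, and put $P=\Lambda/\|\Lambda\|$. The wires and $\Lambda$ are chosen as follows.

\emph{The case $b<\infty$.} Wire $w$ is uniform among the strings of parity $y_w$. Choose the number of spheres and $c_1$ so that $\vol(M)$ always lies in $[1/b,1/a]$. Let $\Lambda$ be $10bn$ times the volume measure. Then $\|\Lambda\|\ge10n$, and $P$ is uniform and belongs to $\mathcal P$. In either state a switch emits nothing with probability at least $e^{-C\lambda}$, so the laws $O_{t,0},O_{t,1}$ of its output are within total variation $1-e^{-C\lambda}$. The laws of the output of a wire under the two parities differ by $2\bigotimes_t\frac12(O_{t,0}-O_{t,1})$. Their total variation distance is therefore at most $(1-e^{-C\lambda})^L\le e^{-c\kappa L}$, where we used $0<\lambda\le1$.

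\emph{The case $b=\infty$.} Put $\mu=11aC_0\lambda$. If $\mu>\mu_0$ then both versions of $\kappa$ are of order one, and the result follows from the case $b=2a$. Otherwise draw wire $w$ from the law $\Pi_{y_w}$ of Lemma~\ref{lem:wire}. Use a single sphere, with mass $10n$. Give each switch its mass $p_t$, and each other tile of positive volume mass $\mu$, always spread uniformly. Then $\Lambda$ has density at least $11an$. The blocks have expected total mass at most $C\mu BmL\le n/100$, if $c_1$ is small. So with probability at least $0.99$ we have $\|\Lambda\|\le11n$ and $P\in\mathcal P$. Again the two laws for the output of a wire are within total variation $e^{-c\kappa L}$.

\emph{The hypotheses are hard to distinguish.} In both cases, write the law of the output of wire $w$ as $O_w+y_wO_w'$, where $\|O_w'\|\le2e^{-c\kappa L}\le1$. Expand the product over $w$ and average over $y$. Monomials in $y$ of degree less than $\alpha m$ have the same mean under $\nu_0$ and $\nu_1$. For $C_1$ large, the two laws for the output of a block therefore differ in norm by at most
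\[
2^m\bigl(2e^{-c\kappa L}\bigr)^{\alpha m}\le e^{-c'\kappa L^\gamma}\le N^{-2}.
\]
The two laws of the whole process are thus within total variation $1/N$.

\emph{A good estimator would distinguish them.} If every wire has its intended parity, then $\beta_k(M)$ equals a deterministic value $\beta^{(h)}$, and
\[
\Delta=|\beta^{(0)}-\beta^{(1)}|\ge cBm\ge cN/L .
\]
A block has a wrong parity with probability at most $m2^{-L}$. Hence
\[
\E|\beta_k(M)-\beta^{(h)}|\le B\cdot m2^{-L}\cdot CmL\le\Delta/100
\]
for $C_1$ large. Suppose that some estimator has expected error at most $\Delta/100$ throughout $\mathcal P$. With probability at least $0.99$ the process has at least $n$ points. Given $\Lambda$, a random selection of $n$ of them is a sample from $P^n$. Apply the estimator to it and choose the nearer of $\beta^{(0)}$ and $\beta^{(1)}$. By Markov's inequality at level $\Delta/4$, this test errs with probability at most $0.04+0.04+0.01+0.01$ under each hypothesis. That contradicts the total variation bound. Therefore $R_n\ge\Delta/(100N)\ge c/L\ge cT^{-1/\gamma}$.
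\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:easy}}\label{app:ring}

Take a closed rectangular chain of $O(L)$ lattice cubes in the first two coordinates, with $L$ straight cubes marked as switches. In the three-dimensional slice where all later coordinates equal $1/2$, run two parallel smooth closed curves along the chain, at heights $1/3$ and $2/3$. Make them straight near the faces of the cubes. In a switch whose bit is $1$, let the two strands exchange heights, passing each other sideways. The result has two components if the sum of the bits is even, and one if it is odd.

If $d=1$, let $M_x$ be this curve. If $d\ge2$, let $M_x$ be the boundary of a thin tube around it in a $(d+1)$-dimensional coordinate slice, so that each component is $S^1\times S^{d-1}$. Finitely many tiles are used. For the values of $k$ in the theorem, each component contributes the same positive amount to $\beta_k$. We obtain hard blocks of exponent $1$, with $m=\alpha=1$ and $\nu_h=\delta_h$. Lemma~\ref{lem:red} applies. \qed

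\subsection{Proof of the realization lemma}

By Poincar\'e duality we may assume $k\le d/2$. Since $d\ge3$, this gives $1\le k\le d-2$.

\emph{A host of dimension $d+1$.} If $D=d+1$, let $G=\R^D$. Otherwise put a small flat $(d+1)$-ball at the center of the unit cube. Join it to the centers of the $2D$ faces by disjoint thin bands, each the product of an interval and a $d$-disc. Near its face each band is flat and perpendicular to the face, and the end discs on opposite faces are translates of each other. Let $G$ be the union of all lattice translates of this piece. A band is specified by an arc with a field of normal $d$-frames, and the space of $d$-frames in $\R^{D-1}$ is connected. We may therefore match orientations across the faces, so that $G$ is orientable. The part of $G$ in a finite box is then an orientable union of $0$-handles and $1$-handles. Thus in both cases every compact subset of $G$ has a neighborhood that embeds in $\R^{d+1}$.

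\emph{A graph in the host.} Let $\Gamma$ be the bipartite graph on the rows and columns, with an edge for each entry that is nonzero for some $x$. Embed $\Gamma$ in the interior of $G$, independently of $x$, as follows. The vertices of a site, and the edges between them, lie in the flat central ball of its cube. An edge between adjacent sites crosses their common face once, perpendicularly, at one of a fixed finite list of points. Near each vertex the edges form a planar star. The edges can be kept disjoint because $\dim G\ge3$.

\emph{A complex around the graph.} Fix a small $\eta>0$ and make three replacements.
\begin{itemize}
\item Replace the star at a row vertex by its product with a round $k$-sphere of radius $\eta$, in $\R^2\times\R^{k+1}$. This fits in $G$ because $k+3\le d+1$.
\item Replace the star at a column vertex by the boundary of a thin smooth neighborhood of it in an $\R^{k+2}$ containing its plane, left open at the ends. This is a $(k+1)$-sphere with a tube of radius $\eta$ leaving along each edge.
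\item Replace the rest of each edge by a tube $S^k\times[0,1]$, made of spheres of radius $\eta$ in a field of normal $(k+1)$-planes. The Grassmannian is connected, so the field can match the tubes at both ends and a standard plane at a face.
\end{itemize}
If the entry of an edge is zero in $H_x$, remove a short middle segment of its tube. Cap the end on the column side with a disc, and join the cap to the other end by an arc. Call the resulting complex $X_x$.

To find its homology, cut $X_x$ at the midpoints of the edges. A row piece is homotopy equivalent to $S^k$. The piece of column $j$ is homotopy equivalent to a $(k+1)$-sphere with holes indexed by the set $E_j$ of nonzero entries of that column. Two pieces meet in a $k$-sphere at a nonzero entry, and in a point at a zero entry. All these spaces are connected, so in degree zero the Mayer--Vietoris map is the boundary map of $\Gamma$. In degree $k$ it is
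\[
\bigoplus_j\Z_2^{E_j}\longrightarrow\Z_2^{\mathrm{rows}}\oplus\bigoplus_j\bigl(\Z_2^{E_j}/\langle\mathbf 1\rangle\bigr),
\]
where an entry is sent to its row and to its own class. The cokernel of this map is the cokernel of $H_x$. Its kernel consists of the vectors that are constant on each $E_j$ and have zero row sums. Adding the $(k+1)$-spheres of the zero columns gives the kernel of $H_x$. Consequently
\begin{equation}\label{eq:X}
\beta_q(X_x)=\beta_q(\Gamma)+\mathbf 1_{q=k}\dim\operatorname{coker}H_x+\mathbf 1_{q=k+1}\dim\ker H_x .
\end{equation}

\emph{The manifold.} Let $W_x$ be a thin smooth regular neighborhood of $X_x$ in $G$ \cite{hirsch}, equal near the faces to the tubular neighborhood of a fixed small radius. Put $M_x=\partial W_x$. The data in one cube are a bounded graph, its crossing points and its entries. These take finitely many values, so we make all choices once for each value and use common radii. This produces finitely many tiles. A bit affects only the cuts inside its own cube.

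Finally embed $W_x$ in $S^{d+1}$. The Mayer--Vietoris sequence and Alexander duality give, for $0<k<d$,
\[
\beta_k(M_x)=\beta_k(W_x)+\beta_k(S^{d+1}\setminus W_x)=\beta_k(X_x)+\beta_{d-k}(X_x).
\]
By \eqref{eq:X} this is $\mathrm{const}-\iota\rank H_x$, where $\iota=2$ if $d-k\in\{k,k+1\}$ and $\iota=1$ otherwise. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:code}

We construct hard blocks of exponent $D$. Let $\F=\F_{64}$, $L=6\cdot8^j$ and $r=D-1$.

\emph{The code.} For every prime power $q$ and every $j\ge1$, Garcia and Stichtenoth \cite{gs} give a curve over $\F_{q^2}$ with genus at most $q^j$ and at least $(q-1)q^j$ rational points. Take $q=8$ and $L+1$ of these points. Let $\mathcal C\subset\F^L$ consist of the values, at the first $L$ points, of the functions that have a pole of order at most $2\cdot8^j$ at the last point and no other pole. Riemann's inequality gives $K=\dim\mathcal C\ge8^j=L/6$. Let $\mathcal C^2$ be the span of the coordinatewise products of two codewords. Its nonzero elements come from functions with at most $4\cdot8^j$ zeros, so $\mathcal C^2$ has minimum distance at least $L/3$ (compare \cite[Lemmas 13 and 14]{ran}). Distances multiply under tensor products. Hence $\mathcal D=(\mathcal C^2)^{\otimes r}\subset\F^{[L]^r}$ has minimum distance at least $(L/3)^r$.

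\emph{The two laws.} Let $A$ be the $L\times L$ matrix whose first $K$ rows are a basis of $\mathcal C$ and whose other rows vanish. Put
\[
\mathbf A=A^{\otimes r},\qquad\Sigma(y)=\mathbf A\,\mathrm{diag}(y)\,\mathbf A^\top,\qquad y\in\F^{[L]^r}.
\]
Each entry of $\Sigma(y)$ is the inner product of $y$ with an element of $\mathcal D$, so $\Sigma$ vanishes on $\mathcal D^\perp$. Let $y^*$ be the indicator of $K^r$ linearly independent columns of $\mathbf A$, and let $\mathbf A_*$ consist of those columns. Then $\Sigma(y^*)=\mathbf A_*\mathbf A_*^\top$ has rank $K^r$, because $\mathbf A_*$ is injective and its transpose is surjective.

Let $\nu_0$ be uniform on $\mathcal D^\perp$ and let $\nu_1$ be uniform on $y^*+\mathcal D^\perp$. The rank of $\Sigma(y)$ is $0$ under $\nu_0$ and $K^r$ under $\nu_1$. The projection of $\mathcal D^\perp$ to a set of fewer than $(L/3)^r$ coordinates is onto, since otherwise that set would support a nonzero element of $\mathcal D$. Both laws are therefore uniform on every such set.

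Fix a basis $\omega_1,\dots,\omega_6$ of $\F$ over $\Z_2$ and write $y_i=\sum_sy_{i,s}\omega_s$. The $m=6L^r$ bits $y_{i,s}$ will be the parities of our wires: $y_{i,s}=\sum_{t\le L}x_{i,s,t}$. The two laws agree on every set of fewer than $\alpha m$ bits, where $\alpha=3^{-r}/6$.

\emph{The circuit.} Give each site of $[L]^r$ a main register and two spare registers, with values in $\F$. A \emph{step} is a linear map in which the new contents of a site depend only on the old contents of that site and the adjacent ones.

Any $L\times L$ matrix can be applied to the main registers, along all lines parallel to one axis, in $L$ steps. In the first step each site copies its main register to both spares and multiplies the main register by the diagonal entry. In each later step the spares move one site in opposite directions, and each site adds the appropriate multiples of the arriving values to its main register. Doing this for each axis applies $\mathbf A$ or $\mathbf A^\top$ in $rL$ steps.

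To apply $\mathrm{diag}(y)$, move each main register to a spare and clear it. Then take one step for each pair $(s,t)\in[6]\times[L]$, in which site $i$ adds $x_{i,s,t}\,\omega_s$ times that spare to its main register.

Apply $\mathbf A^\top$, then $\mathrm{diag}(y)$, then $\mathbf A$, and finally clear the spares. This takes $\ell=O(L)$ steps $G_1,\dots,G_\ell$. The initial contents of the spares are never used, so $G_\ell\cdots G_1$ has the same rank as $\Sigma(y)$.

\emph{The local family.} Consider the linear equations
\[
v_t=u_{t-1},\qquad u_t=G_tv_t\quad(1\le t\le\ell),\qquad u_\ell=0,
\]
whose unknowns $u_t,v_t$ are arrays of register contents. The solution space is isomorphic to $\ker(G_\ell\cdots G_1)$. Let $H_x$ be the matrix of this system written over $\Z_2$. Then
\[
\rank H_x=\mathrm{const}+6\rank_{\F}\Sigma(y).
\]
Assign the unknowns and equations with space index $i$ and time index $t$ to the site $(i,t)\in\Z^D$. Nonzero entries join equal or adjacent sites. Each bit of $x$ appears in one step at one site, in entries internal to that site, and different bits have different sites. So $H_x$ is local. It uses $O(L^D)=O(mL)$ sites in a box of side $O(L)$.

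Lemma~\ref{lem:real} now gives manifolds $M_x$ whose $k$th Betti number depends only on $y$. Its values under $\nu_0$ and $\nu_1$ differ by at least $6K^r\ge6^{-r}m$. These are hard blocks of exponent $D$, and Lemma~\ref{lem:red} gives $R_n\ge cT^{-1/D}$. \qed

\subsection{Proof of the simulation lemma}

We answer each question by thresholding a randomly perturbed value of $\sqrt{p_i}$. We then replace the perturbation by a band-limited one, for which the mean output has an unbiased estimator.

\emph{Perturbed answers.} Fix a smooth real radial function $\phi$ on $\R^2$, supported in the open disc of radius $1/2$, with $\int\phi^2=1$. Put $w(p)=(\sqrt{p/\mu},0)$ and
\[
\theta(p)=\int\mathbf 1\{|w(p)+u|>1/2\}\,\phi(u)^2\,du .
\]
Then $\theta(0)=0$, and $\theta(p)=1$ for $p\ge\mu$. We may assume that $f$ never repeats a question. Given $u=(u_1,\dots,u_Q)\in(\R^2)^Q$, run the tree, and answer yes to its $t$th question, about site $i$ say, exactly when $|w(p_i)+u_t|>1/2$. Call the output $F(u)$, and let $\Phi=\phi^{\otimes Q}$. When $u$ has density $\Phi^2$, each leaf is reached with the same probability as on the input $\mathbf S$. So $\int F\Phi^2=\E f(\mathbf S)$.

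\emph{Limiting the frequencies.} Let $\xi_1,\dots,\xi_Q$ be independent, with density proportional to the squared Fourier transform of $\phi$. All their moments are finite. Put $C_1=\E|\xi_1|^2+1$, and obtain $\Phi_0$ from $\Phi$ by restricting its Fourier transform to the ball $|\xi|^2\le C_1Q$. Plancherel's theorem and Markov's inequality for the central moment of order $4D+4$ give
\[
\int(\Phi-\Phi_0)^2=\mathbb P\Bigl(\sum_t|\xi_t|^2>C_1Q\Bigr)\le CQ^{-2D-2}.
\]
The function $\Phi_0$ is real. Put $g=\Phi_0^2$. By the Cauchy--Schwarz inequality, $\int|g-\Phi^2|\le CQ^{-D-1}$. It therefore suffices to estimate $\int Fg$ without bias. The Fourier transform of $g$ is continuous, bounded by $1$ and supported in $|\xi|^2\le4C_1Q$. It is also invariant under separate rotations of the $Q$ planes.

\emph{An unbiased estimator.} Sum over the leaves, and write the indicator of a yes as one minus the indicator of a no. This expresses $F$ as a sum of at most $4^Q$ terms
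\[
\prod_{t\in I}\mathbf 1\{|w(p_{i_t})+u_t|\le1/2\},
\]
with coefficients in $[-1,1]$. Here $I\subset[Q]$, and the sites $i_t$ are distinct. The integral of such a term against $g$ is the convolution of a marginal of $g$ with the indicator of a product of discs, evaluated at $(w(p_{i_t}))_{t\in I}$. By Fourier inversion and averaging over rotations, it equals
\begin{equation}\label{eq:bessel}
\int_{(\R^2)^I}h_I(\xi)\prod_{t\in I}J_0\bigl(2\sqrt{p_{i_t}s_t}\bigr)\,d\xi,\qquad s_t=\frac{|\xi_t|^2}{4\mu}.
\end{equation}
Here $J_0$ is the Bessel function. The function $h_I$ is real, does not depend on $p$, is bounded by $1$, and is supported in $|\xi|^2\le4C_1Q$. That ball has volume $(4\pi C_1Q)^{|I|}/|I|!$, so $\int|h_I|\le e^{CQ}$.

The Laguerre polynomials $\mathcal L_x(s)=\sum_j\binom xj(-s)^j/j!$ satisfy $|\mathcal L_x(s)|\le e^{s/2}$ for $s\ge0$ \cite[(7.21.3)]{szego}. For $X\sim\mathrm{Poisson}(p)$ we have $\E\binom Xj=p^j/j!$, and hence $\E\mathcal L_X(s)=J_0(2\sqrt{ps})$. Replace each Bessel factor in \eqref{eq:bessel} by $\mathcal L_{X_{i_t}}(s_t)$ and add up the terms. The result $\hat f$ is unbiased for $\int Fg$. Since $\sum_ts_t\le C_1Q/\mu$, it is bounded by $e^{CQ/\mu}$.

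\emph{Bounded masses.} Suppose that all $p_i\le C'\mu$. From $s^j/j!\le\mu^{-j}e^{\mu s}$ we get $|\mathcal L_x(s)|\le e^{\mu s}(2/\mu)^x$. Each product of Laguerre factors is thus at most $e^{C_1Q}(2/\mu)^Y$ in absolute value, where $Y=\sum_{t\in I}X_{i_t}$ is Poisson with mean at most $C'\mu Q$. Multiply that product by $\mathbf 1\{Y\le C_2Q\}$. Its mean changes by at most
\[
e^{C_1Q}\,2^{-C_2Q}\,\E(4/\mu)^Y\le e^{(C_1+4C')Q}\,2^{-C_2Q}.
\]
For $C_2$ large, the total change after integrating and adding up the terms is at most $e^{-Q}$. The modified estimator is bounded by $(e/\mu)^{CQ}$. \qed

\subsection{Proof of the upper bounds}\label{app:upper}

In Theorem~\ref{thm:main}, put $\gamma=D$ and use the trees for $\beta_k$. In Theorem~\ref{thm:easy}, put $\gamma=1$ and use the trees for $\beta_0$, or their combination for $2\beta_0-\chi$ when $(d,k)=(2,1)$. The depth is at most $Q=CL^\gamma$, and we may assume $Q\ge L$.

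If $T$ is below a large constant, the estimator $0$ already has risk at most $C\le C'T^{-1/\gamma}$. Otherwise choose an integer $L\asymp T^{1/\gamma}$ small enough that $|\hat f_i|\le Ce^{C\kappa Q}\le N^{1/8}$. Since $T\ge3$ and $\log(1/\lambda)\le\kappa$, we have $n\ge\sqrt N$. The event $n'>n$ in \textsf{SIMULATE} thus adds at most $Ce^{-c\sqrt N}$ to the risk. Apart from this event we may treat the $X_i$ as independent $\mathrm{Poisson}(p_i)$ variables.

Let $\mathcal I$ be the set of sites within distance $CL$ of a cell that meets $M$, so that $|\mathcal I|\le CNL^D$. For $i\notin\mathcal I$, both $\hat f_i(X)-\hat f_i(0)$ and $f_i(\mathbf S)$ vanish. The set $\mathbf S$ satisfies the hypothesis of Lemma~\ref{lem:cells} almost surely. Lemma~\ref{lem:local} therefore gives
\[
\Bigl|\sum_{i\in\mathcal I}\E f_i(\mathbf S)-\beta_k(M)\Bigr|\le CN/L .
\]
Applying \eqref{eq:bias} with all $p_i=0$ shows that $|\hat f_i(0)|\le CQ^{-D-1}$. The bias of the unclipped estimator is then at most
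\[
CN/L+C|\mathcal I|Q^{-D-1}\le CN/L .
\]
Each summand is independent of all but $CL^D$ of the others, so the variance is at most $CNL^{2D}N^{1/4}$. As $L=O(\log N)$, the standard deviation is $o(N/L)$. Clipping can only reduce the error. Hence $R_n\le C/L\le CT^{-1/\gamma}$, which completes the proofs of Theorems~\ref{thm:easy} and~\ref{thm:main}. \qed

\end{document}
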